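# Learning the Noise Is Cheap: Semiparametric Regret Bounds for Revenue Management under Time-varying Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies a seller who prices a limited inventory over $S$ seasons of $T$ periods, choosing among $K$ prices. The demand distribution is unknown and may differ for every period and price. Algorithms based on linear programming use only the mean demands, but can lose order $\sqrt T$ in every season. The optimal policy avoids this loss, but it depends on all $TK$ distributions. Standard analyses charge at least $T\sqrt{SK}$ for learning them, even when the means are known.

We show that everything about these distributions other than their means can be learned at a cost of $\tilde O(\sqrt{STK}+TK)$. For any prior over bounded demand distributions, posterior sampling with dynamic programming has Bayesian regret $\tilde O(\sqrt{STK\min\{\Gamma,T\}}+TK)$ against the exact optimal policy, where $\Gamma$ measures the complexity of the mean demand alone. We prove that the leading term is unavoidable, even with known means. We also disprove a conjecture of Shimizu et al. [2024] by showing that their re-solving algorithm can incur regret $\Omega(ST)$.

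## 1 Introduction and Motivation

Sellers of seats, rooms and seasonal goods often have a useful model of how *mean* demand depends on price and time. They usually know much less about the fluctuations around the mean. Group bookings, overdispersion and days without sales can affect each part of a season differently.

Shimizu et al. [2024] introduced an episodic revenue management (RM) problem for learning time-varying demand. Their algorithm TS-episodic samples mean demands from a posterior and solves a linear program (LP). Its Bayesian regret is $O(T\sqrt{SK\log K}+S\sqrt T)$. In their experiments, a prior that ties the means together across periods speeds up learning considerably, but their bound does not reflect this. They ask whether the term $S\sqrt T$ can be removed, and they point out an obstacle: the optimal policy depends on the demand distributions themselves.

The seller thus appears to face a dilemma. Using only the means gives regret linear in $S$. Using the distributions requires learning $TK$ unrelated nonparametric objects, which seems to forfeit the benefit of a good model of the mean. With $S/K$ observations each, the distributions have errors of order $\sqrt{K/S}$, and adding these over all periods and seasons gives $T\sqrt{SK}$.

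We show that this calculation is too pessimistic by a factor of $\sqrt T$. To leading order, errors that preserve the mean accumulate over a season in the $\ell_2$ norm rather than the $\ell_1$ norm. This holds even if they all point in the same direction.

### 1.1 Our Contributions

Our main result, Theorem 1, bounds the regret of posterior sampling with dynamic programming (DP) by its cumulative error in the mean demand, plus $\tilde O(\sqrt{STK}+TK)$. The leading term is the regret of a single $K$-armed bandit played for $ST$ rounds. We assume only that demand is bounded. The distributions may be discrete, continuous or degenerate, and the value function need not be concave or smooth.

The theorem gives the following rates up to logarithmic factors. The noise is arbitrary in every row.

| Model of the mean demand | Regret against the optimal policy |
|---|---|
| Known | $\sqrt{STK}+TK$ |
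| $r$ parameters | $\sqrt{rSTK}+TK$ |
| Gaussian process, squared-exponential kernel | $\sqrt{STK}+TK$ |
| $\alpha$-Hölder in $t/T$, with $K$ fixed | $(ST)^{(\alpha+1)/(2\alpha+1)}+T$ |
| Unrestricted | $T\sqrt{SK}+TK$ |

Theorem 2 shows that the leading term of our general bound is optimal. In particular, regret $\Omega(\sqrt{STK})$ remains when every mean is known.

Theorem 3 concerns the other question left by Shimizu et al. Their algorithm TS-dynamic re-solves the LP in every period, and they conjecture that it has the same guarantee as TS-episodic. We show that it can lose a constant fraction of the revenue, even with known Bernoulli demand.

### 1.2 Literature Review and Distinctions

Fluid approximations for pricing go back to Gallego and van Ryzin [1994]. Ferreira et al. [2018] combine them with posterior sampling for stationary demand. Learning the exact optimal policy over repeated seasons is studied by den Boer and Zwart [2015] and, with contexts, by Cheung and Li [2025]. In both works purchases are binary, so the mean determines the distribution. Osband and Van Roy [2014] obtain regret bounds in terms of mean dynamics by assuming that future values are Lipschitz in the mean. That assumption fails when two distributions with the same mean have different values.

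Variance-based analyses give sharp bounds in tabular reinforcement learning [Azar et al., 2017; Zhang et al., 2023]. Recent work treats adaptive stochastic optimization with nonparametric distributions [Zhuo and Nagarajan, 2026; Hu and Ghuge, 2026; Harada et al., 2026]. Closest in technique is Harada et al., who control interval probabilities, integrate over level sets, and sum the variances of a bounded supermartingale. We use these devices too.

These variance arguments apply to the continuation value. In RM its variances can sum to order $T$, which leads to $T\sqrt{SK}$ whatever is known about the means. We apply them to *differences* of the value function, at every scale. The martingale property of the marginal value of inventory is known [Akan and Ata, 2009], as is the use of control variates in bandits [Verma and Hanawal, 2021]. Our contribution is to derive from this structure a stability bound for arbitrary distributions, valid along the trajectory of a misspecified policy.

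Re-solving is asymptotically optimal in standard stationary pricing models [Maglaras and Meissner, 2006; Wang and Wang, 2022], although re-solving can reduce revenue in RM [Cooper, 2002]. Chen [2026] proves linear regret for frequent re-solving of a stationary LP when actions control an additional Markov state. Our example has no such state and re-solves the full time-dependent LP.

## 2 Problem Setting

### 2.1 Revenue Management Process

We use the single-item model of Shimizu et al. [2024]. Each season $s\in[S]$ starts with $n_0$ units. In period $t\in[T]$ the seller chooses an index $k(t;s)\in\{0,1,\dots,K\}$. An index $k\ge1$ offers the price $p_k\in[0,p_M]$. Index $0$ is the shut-off action, which produces no demand, and we set $p_0=0$.

The seller then observes a fresh demand $D_{t;s}$ drawn from $\mathcal D_{t,k}(\theta)$, a distribution on $[0,\bar d]$ with mean $\lambda_{t,k}(\theta)$. If $n$ units remain, $\min(D_{t;s},n)$ are sold.

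The parameter $\theta$ lies in a standard Borel space and is drawn once from a known prior. We write $H^s$ for the history before season $s$. The following quantity depends only on the law of the table of means $\lambda(\theta)$.

**Definition 1.** The prior has *mean complexity at most* $\Gamma\ge1$ if there is a finite set $\Phi\subset[0,\bar d]^{T\times K}$ with

$$
\log|\Phi|\le\Gamma,\qquad \mathbb E\min_{\phi\in\Phi}\|\lambda(\theta)-\phi\|_\infty^2\le \frac{\bar d^{\,2}\Gamma}{ST}.
$$

In both examples below, the distributions given their means are unrestricted.

**Example 1 (Parametric and Smooth Means).** Known means give $\Gamma=1$. If $\lambda(\theta)$ is a Lipschitz function of a vector in $[0,1]^r$, a grid gives $\Gamma=O(r\log(ST))$. If $K$ is fixed and each mean lies in a fixed $\alpha$-Hölder ball as a function of $t/T$, the classical entropy bound $O(\varepsilon^{-1/\alpha})$ gives $\Gamma=O((ST)^{1/(2\alpha+1)})$.

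**Example 2 (Gaussian Process Means).** Let $\lambda_{t,k}=\bar d\,\sigma(g(t/T,p_k/p_M))$. Here $\sigma$ is the logistic function and $g$ is a centered Gaussian process with kernel $e^{-|z-z'|^2}$. We can write $g(z)=e^{-|z|^2}\sum_\alpha \xi_\alpha(\sqrt2z)^\alpha/\sqrt{\alpha!}$ with independent standard normal $\xi_\alpha$. Truncating at degree $O(\log(ST))$, then clipping and rounding the coefficients, gives $\Gamma=O(\log^3(ST))$.

### 2.2 Algorithm

For a given parameter, set $V_{T+1}=0$ and define, for every real $x$,

$$
V_t(x)=\max_{0\le k\le K}\ \mathbb E_{D\sim\mathcal D_{t,k}(\theta)}\Big[p_k\big(x^+-(x-D)^+\big)+V_{t+1}(x-D)\Big].\tag{1}
$$

The optimal policy $\pi^*(\theta)$ chooses the smallest maximizing index and earns $\mathrm{Rev}^*(\theta)=V_1(n_0)$. We analyze the posterior sampling scheme of Osband et al. [2013], applied to this model.

> **Algorithm 1: TS-DP.** For $s=1,\dots,S$:
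> 1. Draw $\theta_s$ from the posterior given $H^s$.
> 2. Solve (1) for $\theta_s$.
> 3. Follow $\pi^*(\theta_s)$ throughout the season and record the demands.

The algorithm does not use $\Gamma$ or $\Phi$. We assume that sampling and planning are exact. For integer demand and inventory, step 2 takes $O(TKn_0\bar d)$ operations.

## 3 Regret Analysis

**Definition 2.** The Bayesian regret of an algorithm is

$$
\mathrm{BRegret}=S\,\mathbb E[\mathrm{Rev}^*(\theta)]-\mathbb E[\text{revenue over all } S\text{ seasons}].
$$

The cumulative mean error of TS-DP is

$$
\mathcal M=\mathbb E\sum_{s=1}^S\sum_{t=1}^T\big|\lambda_{t,k(t;s)}(\theta_s)-\lambda_{t,k(t;s)}(\theta)\big|.
$$

**Theorem 1.** *There is an absolute constant $C$ such that, for every prior, every $n_0\ge0$ and every $S\ge2$, TS-DP satisfies*

$$
\mathrm{BRegret}\le p_M\mathcal M+Cp_M\bar d\Big(\sqrt{STK}\,\log^{5/2}S+TK\log^6S\Big).
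$$

*If the mean complexity is at most $\Gamma$, then $\mathcal M\le C\bar d\big(TK+\sqrt{STK\min\{\Gamma,T\}}\,\log S\big)$. Hence*

$$
\mathrm{BRegret}=p_M\bar d\cdot\tilde O\Big(\sqrt{STK\min\{\Gamma,T\}}+TK\Big).
$$

The bound has no term linear in $S$. It does not depend on the inventory or on the number of values that demand can take.

**Key Points in the Proof of Theorem 1.** The mean would be all that mattered if the continuation value were affine in the current demand. At an individual state this can be far from true. We show that the non-affine parts have small total variance along a season. Section 3.1 explains why, and Appendices B and C give the proof.

**Theorem 2.** *There are absolute constants $c>0$ and $T_0$ such that the following hold for $T\ge T_0$, $2\le K\le S$ and $p_M=\bar d=1$.*

*(a) There is an instance in which every mean $\lambda_{t,k}$ with $k\ge1$ is known to equal $1/2$, and every algorithm has $\mathrm{BRegret}\ge c\sqrt{STK}$.*

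*(b) For each $m\in[T]$, there is an instance with at most $K^m$ possible tables of means on which every algorithm has $\mathrm{BRegret}\ge c(\sqrt{STKm}+T)$.*

Thus Theorem 1 is optimal up to logarithmic factors, over priors of mean complexity at most $\Gamma$, whenever $K$ is fixed or $S\min\{\Gamma,T\}\ge TK$.

**Key Points in the Proof of Theorem 2.** In (a), each period has one price with slightly smaller variance. A variance difference $\varepsilon$ is worth about $\varepsilon/\sqrt T$, provided the inventory stays near its mean path. Leaving that path by shutting off is itself costly. The proof is in Appendix D.

**Remark 1.** Take the instance in (a) for $S=K$. A rule that uses only the means and the current season's history has the same expected loss in every season, and this loss must be $\Omega(\sqrt T)$. The term $S\sqrt T$ is therefore unavoidable for such rules, whatever their computing power.

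In each period, TS-dynamic draws a fresh posterior sample $\theta'$. With $n$ units left in period $t$, it solves

$$
\max_{y\ge0}\sum_{\tau\ge t}\sum_{k\ge1} p_k\lambda_{\tau,k}(\theta')y_{\tau,k}
\quad\text{s.t.}\quad
\sum_{\tau\ge t}\sum_{k\ge1}\lambda_{\tau,k}(\theta')y_{\tau,k}\le n,\qquad \sum_{k\ge1}y_{\tau,k}\le1\ \ \forall\tau.\tag{2}
$$

It offers $p_k$ with probability $y_{t,k}$ and otherwise shuts off. The next theorem, proved in Appendix E, refutes the bound conjectured in Remark 3 of Shimizu et al. [2024].

**Theorem 3.** *For every even $T$, there is an instance with prices $3,4,5$ and known Bernoulli demand on which TS-dynamic has regret at least $S(T/16-\sqrt T)$, however ties in (2) are broken.*

### 3.1 Proof Sketch of Theorem 1

Rescale so that $p_M=\bar d=1$. We compare distributions using the metric

$$
\rho(\mu,\nu)=\sup_{I\text{ an interval}}\big|\sqrt{\mu(I)}-\sqrt{\nu(I)}\big|.
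$$

Any distribution can be estimated in this metric to accuracy $\tilde O(N^{-1/2})$ from $N$ samples. The core of the proof is the following statement about one season.

**Proposition 1 (Stability).** *Fix parameters $\theta,\theta'$ and an integer $L\ge1$. Run $\pi^*(\theta')$ for one season with demand generated by $\theta$, and let $k_t$ be its actions. Put $\rho_t=0$ if $k_t=0$, and otherwise*

$$
\rho_t=\max\big\{\rho(\mathcal D_{t,k_t}(\theta),\mathcal D_{t,k_t}(\theta')),\,2^{-L}\big\}.
$$

*Let $X=\mathbb E\sum_t\rho_t^2$. Then, for an absolute constant $C$,*

$$
\big|\mathrm{Rev}^*(\theta')-\mathbb E[\text{revenue}]\big|
\le \mathbb E\sum_t\big|\lambda_{t,k_t}(\theta')-\lambda_{t,k_t}(\theta)\big|+C\big(L^{3/2}\sqrt X+L^4X\big).
$$

Suppose first that $\theta'=\theta$. Consider a second seller who starts with $h$ fewer units and copies our prices. The difference between the two sellers' values, including revenue already earned, is a supermartingale with range $|h|$. Its conditional variances therefore sum to at most $h^2$, however long the season is (Lemma 2).

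This controls every finite difference of the continuation value. A Poincaré-type inequality that holds for all distributions then bounds the variance of its non-affine part (Lemma 3).

When $\theta'\ne\theta$, the supermartingale acquires a drift. We bound the drift by variances at finer scales (Lemma 4) and solve the resulting system of inequalities.

Finally, the values of $X$ sum to $\tilde O(TK)$ over all seasons. Their square roots therefore sum to $\tilde O(\sqrt{STK})$.

## 4 Conclusion

In episodic RM, a seller can converge to the exact optimal policy and still keep the benefit of a structured model of the mean. The leading regret term is set by the complexity of that model, even if the noise is arbitrary in every period and at every price.

Two questions remain. First, our additive term is $TK$, whereas the lower bound has $T$. We do not know whether another algorithm can close this gap. Second, our proof treats one item with observed demand. It does not cover networks or censored observations.

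## A Summary of Notations

In Appendices A–D we take $p_M=\bar d=1$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. We write $\mu g=\int g\,d\mu$, and $\mathrm{id}$ for the identity function. With $\xi$ standard normal, define

$$
\Delta_hg=g(\cdot+h)-g,\qquad A_\delta g=\mathbb E_\xi\, g(\cdot+\delta\xi).
$$

Appendices B.1–B.3 use the setting of Proposition 1, with the following notation.

| Symbol | Meaning |
|---|---|
| $V_t$ | value function (1) for the planning parameter $\theta'$ |
| $x_t$ | signed inventory $n_0-D_1-\dots-D_t$ |
| $\mu_t$ | true distribution $\mathcal D_{t,k_t}(\theta)$ |
| $\nu_t$ | planning distribution $\mathcal D_{t,k_t}(\theta')$ |
| $f_t(d)$ | $p_{k_t}\big(x_{t-1}^+-(x_{t-1}-d)^+\big)+V_{t+1}(x_{t-1}-d)$, for $d\in\mathbb R$ |

A sequence of random functions $g=(g_t)$ is *predictable* if $g_t$ is determined by $D_1,\dots,D_{t-1}$. For such a sequence, put

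$$
\mathcal V(g)=\mathbb E\sum_t\mathrm{Var}_{\mu_t}(g_t),\qquad 
\mathcal E(g)=\mathbb E\sum_t|\mu_tg_t-\nu_tg_t|.
$$

Both $\sqrt{\mathcal V}$ and $\mathcal E$ satisfy the triangle inequality. Shut-off periods contribute zero to both.

## B Lemmas for Theorem 1

### B.1 Shifts of the Inventory

**Lemma 1.** *For $x\le x'$ we have $0\le V_t(x')-V_t(x)\le (x')^+-x^+$. Each $f_t$ is 1-Lipschitz, and*

$$
\big|\mathrm{Rev}^*(\theta')-\mathbb E[\text{revenue}]\big|\le\mathcal E(f).
$$

*Proof.* Assume the first claim for $t+1$, and fix $k$ and $D\ge0$. As a function of $x$, the bracket in (1) is continuous. Its slope is $0$ for $x<0$, is $p_k$ for $0<x<D$, and lies in $[0,1]$ for $x>D$. Expectations and maxima preserve the claimed inequalities, which completes the induction.

The slope of $f_t$ is almost everywhere zero or a difference of two numbers in $[0,1]$, so $f_t$ is 1-Lipschitz.

Finally, $V_t(x_{t-1})=\nu_tf_t$, and $f_t(D_t)$ is the revenue of period $t$ plus $V_{t+1}(x_t)$. Hence

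$$
V_1(n_0)-\text{revenue}=\sum_t\big(\nu_tf_t-f_t(D_t)\big).\tag{3}
$$

Taking expectations proves the last claim. ∎

**Lemma 2.** *Fix the law of a real random variable $\eta$ with $a=\mathbb E|\eta|<\infty$, and let $u_t=\mathbb E_\eta\,\Delta_\eta f_t$. Then*

$$
\mathcal V(u)\le a^2+2a\,\mathcal E(u).
$$

*Proof.* Fix $h\in\mathbb R$ and let $\ell(x)=(x-h)^+-x^+$. For $0\le t\le T$ define

$$
Z_t^h=V_{t+1}(x_t-h)-V_{t+1}(x_t)+\sum_{\tau\le t}p_{k_\tau}\big(\ell(x_{\tau-1})-\ell(x_\tau)\big).
$$

This process has three properties.

(i) If $h\le0$, then $\ell$ is nondecreasing with values in $[0,|h|]$. By Lemma 1, the difference of values lies in $[0,\ell(x_t)]$. Since $x_\tau$ is nonincreasing in $\tau$, the sum lies in $[0,\ell(x_0)-\ell(x_t)]$. Thus $Z_t^h\in[0,|h|]$. If $h>0$, all signs are reversed and $Z_t^h\in[-h,0]$.

(ii) We have $\Delta_hf_t(D_t)=V_{t+1}(x_t-h)-V_{t+1}(x_t)-p_{k_t}\ell(x_t)$. So $Z_t^h-\Delta_hf_t(D_t)$ is determined before period $t$.

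(iii) The action $k_t$ attains the maximum in (1) at $x_{t-1}$, and it is available at $x_{t-1}-h$. So if $D_t$ is integrated against $\nu_t$, the conditional mean of $Z_t^h$ is at most $Z_{t-1}^h$.

Let $Y_t=\mathbb E_\eta[(-\eta)^+-Z_t^\eta]$ and $e_t=|\mu_tu_t-\nu_tu_t|$. By (i), $Y_t\in[0,a]$. By (ii) and (iii), under the true law $Y_t$ has conditional variance $\mathrm{Var}_{\mu_t}(u_t)$ and conditional mean $m_t\ge Y_{t-1}-e_t$. Moreover,

$$
m_t^2\ge Y_{t-1}^2+2Y_{t-1}(m_t-Y_{t-1})\ge Y_{t-1}^2-2ae_t.
$$

Therefore $\mathbb E\,\mathrm{Var}_{\mu_t}(u_t)\le\mathbb EY_t^2-\mathbb EY_{t-1}^2+2a\,\mathbb Ee_t$. Summing over $t$ proves the lemma. ∎

### B.2 Two Inequalities for Arbitrary Distributions

**Lemma 3.** *Let $F:\mathbb R\to\mathbb R$ be 1-Lipschitz and let $\mu$ be a distribution on $[0,1]$. Let $c$ be the least-squares slope of $F$ under $\mu$, with $c=0$ if $\mu$ is a point mass. Then $|c|\le1$ and*

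$$
\mathrm{Var}_\mu(F-c\,\mathrm{id})\le2\int_{-1}^1\mathrm{Var}_\mu(\Delta_hF)\,\frac{dh}{|h|}.
$$

*Proof.* We may assume that $\mu$ is not a point mass. Let $D,D'$ be independent with law $\mu$. The formula

$$
c=\frac{\mathbb E[(D-D')(F(D)-F(D'))]}{\mathbb E[(D-D')^2]}
$$

gives $|c|\le1$.

Fix $z\in[0,1]$, and put $a=D-z$ and $b=D'-z$. Define

$$
g(a)=F(z+a)-F(z),\qquad w(a,h)=\Delta_hF(z+a)-\Delta_hF(z),\qquad J(a)=\int_{-1}^1w(a,h)^2\frac{dh}{|h|}.
$$

If $G$ is an antiderivative of $F(z+\cdot)$, then

$$
\int_0^bw(a,h)\,dh+b\,g(a)=G(a+b)-G(a)-G(b)+G(0).
$$

The right side is symmetric in $a$ and $b$. Hence

$$
b\,g(a)-a\,g(b)=\int_0^aw(b,h)\,dh-\int_0^bw(a,h)\,dh.
$$

By Cauchy–Schwarz, $\big(\int_0^bw(a,h)\,dh\big)^2\le b^2J(a)/2$. Thus

$$
\big(b\,g(a)-a\,g(b)\big)^2\le a^2J(b)+b^2J(a).
$$

Take expectations and divide by $2\mathbb Ea^2>0$. This gives

$$
\min_\gamma\mathbb E\big(g(a)-\gamma a\big)^2=\mathbb E g(a)^2-\frac{(\mathbb E[a\,g(a)])^2}{\mathbb Ea^2}\le\mathbb EJ(a).
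$$

The left side is at least $\mathrm{Var}_\mu(F-c\,\mathrm{id})$. Now average over $z\sim\mu$. The average of $\mathbb E\,w(a,h)^2$ is $2\mathrm{Var}_\mu(\Delta_hF)$, which proves the lemma. ∎

**Remark 2.** If $\theta'=\theta$, Lemma 2 gives $\mathcal V(\Delta_hf)\le h^2$. By Lemma 3 and (3), the optimal policy then satisfies

$$
\text{revenue}=\mathrm{Rev}^*(\theta)+\sum_tc_t(D_t-\lambda_{t,k_t})+R,\qquad\mathbb ER^2\le2,
$$

with predictable $c_t\in[-1,1]$. The revenue can have variance of order $T$, but the demand innovations explain all but a constant amount of it.

The level-set step in the next proof follows Harada et al. [2026].

**Lemma 4.** *Let $\mu,\nu$ be distributions on $[0,1]$ with $\rho(\mu,\nu)\le\rho$, where $2^{-L}\le\rho\le1$. Let $g=A_\delta\psi$, where $1/\delta$ is a positive integer and $\psi$ is 2-Lipschitz. Suppose $g$ oscillates by at most $4\delta$ on $[0,1]$. Then*

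$$
|\mu g-\nu g|\lesssim L\rho\sqrt{\mathrm{Var}_\mu(g)/\delta}+L\rho^2 .
$$

*Proof.* Let $r=2L$. Differentiating the Gaussian density gives

$$
g^{(r)}(x)=\delta^{1-r}\,\mathbb E[\psi'(x+\delta\xi)\mathrm{He}_{r-1}(\xi)],
$$

where the Hermite polynomial satisfies $\mathbb E\,\mathrm{He}_{r-1}(\xi)^2=(r-1)!$. Hence $|g^{(r)}|\le2\delta^{1-r}\sqrt{(r-1)!}$.

Partition $[0,1]$ into $1/\delta$ intervals of length $\delta$. On each, let $q$ be the Taylor polynomial of $g-\mu g$ of degree $r-1$ at the midpoint. The error is at most $2\delta\,2^{-r}\le2\delta\rho^2$. Consequently,

$$
|q|\le b:=6\delta,\qquad\|q\|_{L^2(\mu)}\le\sqrt{\mathrm{Var}_\mu(g)}+2\delta\rho^2.
$$

Each set $B=\{\pm q>v\}$ is a union of at most $m=r/\delta$ disjoint intervals. The triangle inequality in $\mathbb R^m$ gives $|\sqrt{\mu(B)}-\sqrt{\nu(B)}|\le\sqrt m\rho$, so

$$
|\mu(B)-\nu(B)|\le2\rho\sqrt{m\,\mu(B)}+m\rho^2.\tag{4}
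$$

Splitting the following integral at $b\rho$ and applying Cauchy–Schwarz gives

$$
\int_0^b\!\sqrt{\mu(\pm q>v)}\,dv\le b\rho+\Big(\log\frac1\rho\int_0^bv\,\mu(\pm q>v)\,dv\Big)^{1/2}\le b\rho+\sqrt L\,\|q\|_{L^2(\mu)}.
$$

Integrating (4) over $v\in[0,b]$ for both signs, we obtain

$$
|\mu g-\nu g|\le4\delta\rho^2+4\sqrt m\,\rho\big(b\rho+\sqrt L\,\|q\|_{L^2(\mu)}\big)+2mb\rho^2.
$$

Since $m=2L/\delta$ and $mb=12L$, the claim follows. ∎

Suppose every member of a predictable sequence $g$ satisfies the conditions of Lemma 4 with the same $\delta$. Summing over $t$ and applying Cauchy–Schwarz gives

$$
\mathcal E(g)\lesssim L\sqrt{X\,\mathcal V(g)/\delta}+LX.\tag{5}
$$

### B.3 Proof of Proposition 1

Let $F_t=A_1f_t$, and let $c_t\in[-1,1]$ be its least-squares slope under $\mu_t$. We decompose

$$
f=(f-F)+(F-c\,\mathrm{id})+c\,\mathrm{id}.
$$

**The part $f-F$.** For $0\le j\le2L$, let $\delta_j=2^{-j}$ and $u^j=f-A_{\delta_j}f$. For $j\ge1$, let

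$$
g^j=u^{j-1}-u^j=A_{\delta_j}\big(f-A_{\sqrt3\delta_j}f\big).
$$

The function in parentheses is 2-Lipschitz and bounded by $2\delta_j$. So (5) applies to $g^j$ with $\delta=\delta_j$. Define the finite number

$$
\Lambda=2X+\sum_{j=1}^{2L}\mathcal E(g^j).
$$

Whenever $k_t\ne0$, we have $|u_t^{2L}|\le4^{-L}\le\rho_t^2$. Hence $\mathcal E(u^{2L})\le2X$. Since $u^j=u^{2L}+\sum_{i>j}g^i$, it follows that $\mathcal E(u^j)\le\Lambda$ for every $j$.

Lemma 2 with $\eta=\delta_j\xi$ now gives

$$
\mathcal V(u^j)\le\delta_j^2+2\delta_j\Lambda.\tag{6}
$$

Thus $\mathcal V(g^j)\lesssim\delta_j^2+\delta_j\Lambda$, and (5) yields

$$
\mathcal E(g^j)\lesssim L\sqrt{X\delta_j}+L\sqrt{X\Lambda}+LX.
$$

Summing over $j$ gives $\Lambda\lesssim L\sqrt X+L^2\sqrt{X\Lambda}+L^2X$. We absorb the middle term by the arithmetic–geometric mean inequality, and obtain

$$
\mathcal E(f-F)=\mathcal E(u^0)\le\Lambda\lesssim L\sqrt X+L^4X.\tag{7}
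$$

In particular, $\Lambda\lesssim1+L^4X$.

**The part $F-c\,\mathrm{id}$.** Fix $|h|\le1$ and let $w=\Delta_hF=A_1\Delta_hf$. Then $w-u^0=\mathbb E_\xi\,\Delta_{h+\xi}f$. Since $\mathbb E|h+\xi|\le2$, Lemma 2 gives

$$
\mathcal V(w-u^0)\le4+4\big(\mathcal E(w)+\Lambda\big).
$$

Combine this with (6) for $j=0$, and with (5) for $w$ and $\delta=1$. We get

$$
\mathcal V(w)\lesssim1+\Lambda+L\sqrt{X\mathcal V(w)}+LX.
$$

Hence $\mathcal V(\Delta_hF)\lesssim1+L^4X$, uniformly in $|h|\le1$.

Now apply Lemma 3 in each period with $k_t\neq0$. Since $|\Delta_hF_t|\le|h|$, the range $|h|<2^{-L}$ contributes at most $4^{-L}\le\rho_t^2$ to the integral. The remaining range has measure $2L\log2$ under $dh/|h|$. Therefore

$$
\mathcal V(F-c\,\mathrm{id})\lesssim X+L(1+L^4X).
$$

Since $F-c\,\mathrm{id}=A_1(f-c\,\mathrm{id})$, inequality (5) applies with $\delta=1$ and gives

$$
\mathcal E(F-c\,\mathrm{id})\lesssim L^{3/2}\sqrt X+L^{7/2}X.\tag{8}
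$$

**The part $c\,\mathrm{id}$.** Because $|c_t|\le1$,

$$
\mathcal E(c\,\mathrm{id})\le\mathbb E\sum_t|\lambda_{t,k_t}(\theta')-\lambda_{t,k_t}(\theta)|.
$$

Adding this to (7) and (8), and applying Lemma 1, proves the proposition. ∎

### B.4 Concentration Bounds

We return to TS-DP and set $L=\lceil\log_2S\rceil$. Let $\rho_{t;s}$ be the quantity $\rho_t$ for season $s$, with $\theta'=\theta_s$. Let $N_{t,k}^s$ count the earlier seasons in which price $k$ was offered in period $t$. Both proofs below use the fact that $(\theta_s,H^s)$ and $(\theta,H^s)$ have the same law.

**Lemma 5.** $\ \mathbb E\sum_{s,t}\rho_{t;s}^2\lesssim TK\log^2S$.

*Proof.* We use the Vapnik–Chervonenkis relative deviation inequalities [Boucheron et al., 2005, Theorem 5.1]. Let $\hat\mu$ be the empirical law of $N$ independent samples from $\mu$. For the class of intervals, they state that with probability at least $1-\delta$, every interval $I$ satisfies

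$$
|\mu(I)-\hat\mu(I)|\le2\sqrt{\max\{\mu(I),\hat\mu(I)\}\,\frac{\log(8(2N+1)^2/\delta)}{N}}.
$$

On this event, $N\rho(\hat\mu,\mu)^2\le4\log(8(2N+1)^2/\delta)$.

Given $\theta$, the observations at $(t,k)$ can be represented as the initial terms of an i.i.d. sequence. Let $\hat\mu^s_{t,k}$ be their empirical law before season $s$. Take $\delta=S^{-2}$ and a union bound over $N\le S$. With $\beta=4\log(8(2S+1)^2S^2)$, the event

$$
N_{t,k}^s\,\rho\big(\hat\mu^s_{t,k},\mathcal D_{t,k}(\theta)\big)^2>\beta
$$

has probability at most $1/S$. The same holds with $\theta_s$ in place of $\theta$.

Since $\rho_{t;s}\le1$, these events contribute at most $2TK$ to the expected sum. Outside them, if $k(t;s)=k\ge1$, then $\rho_{t;s}^2\le4\beta/\max\{N_{t,k}^s,1\}$. These terms sum to at most $4\beta TK(2+\log S)$. ∎

The next proof combines a standard least-squares argument [Russo and Van Roy, 2014] with a counting argument of the kind used by Xie et al. [2023].

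**Lemma 6.** *If the mean complexity is at most $\Gamma$, then $\mathcal M\lesssim TK+\sqrt{STK\min\{\Gamma,T\}}\,\log S$.*

*Proof.* Write $\lambda=\lambda(\theta)$ and $\|v\|_s^2=\sum_{t,k}N_{t,k}^sv_{t,k}^2$. Let $i$ index the observations before season $s$, excluding shut-off periods. For $\phi\in\Phi$, set

$$
W(\phi)=2\sum_i(D_i-\lambda_i)(\lambda_i-\phi_i).
$$

The squared loss of $\phi$ exceeds that of $\lambda$ by $\|\lambda-\phi\|_s^2+W(\phi)$. Applying Hoeffding's lemma to each observation in turn gives

$$
\mathbb E\exp\big(\pm W(\phi)-\|\lambda-\phi\|_s^2/2\big)\le1.
$$

Let $Z$ be the logarithm of the sum of these $2|\Phi|$ exponentials. Then $\mathbb EZ\le\log(2|\Phi|)\le2\Gamma$, and $|W(\phi)|\le\|\lambda-\phi\|_s^2/2+Z$ for every $\phi$. The least-squares estimate $\hat\phi\in\Phi$ therefore satisfies

$$
\|\lambda-\hat\phi\|_s^2\le3\min_{\phi\in\Phi}\|\lambda-\phi\|_s^2+4Z.
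$$

By Definition 1, the expectation of the right side is at most $11\Gamma$. Since $\hat\phi$ is a function of $H^s$, the same bound holds for $\lambda(\theta_s)$. Hence $\mathbb E\|\lambda(\theta_s)-\lambda(\theta)\|_s^2\le44\Gamma$.

First uses of the pairs $(t,k)$ contribute at most $TK$ to $\mathcal M$. By Cauchy–Schwarz, the other uses in season $s$ contribute at most

$$
\|\lambda(\theta_s)-\lambda(\theta)\|_s\Big(\sum_t1/N^s_{t,k(t;s)}\Big)^{1/2},
$$

where the sum is restricted to those uses. Over all seasons, the reciprocals sum to at most $TK(1+\log S)$. A second application of Cauchy–Schwarz gives

$$
\mathcal M\le TK+\sqrt{44\,\Gamma STK(1+\log S)}.
$$

For the other term in the minimum, integrating tail probabilities shows that the means of $\mu$ and $\nu$ differ by at most $2\rho(\mu,\nu)$. Lemma 5 then gives

$$
\mathcal M\le2\Big(ST\,\mathbb E\sum_{s,t}\rho_{t;s}^2\Big)^{1/2}\lesssim T\sqrt{SK}\log S.\qquad∎
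$$

## C Proof of Theorem 1

Since $\theta_s$ and $\theta$ have the same law,

$$
\mathrm{BRegret}=\sum_s\mathbb E\big[\mathrm{Rev}^*(\theta_s)-\text{revenue in season }s\big].
$$

Condition on $(\theta,\theta_s,H^s)$ and apply Proposition 1. Let $X_s$ be the corresponding value of $X$, and put $\bar X=\sum_s\mathbb EX_s$. By Cauchy–Schwarz,

$$
\mathrm{BRegret}\le\mathcal M+C\big(L^{3/2}\sqrt{S\bar X}+L^4\bar X\big).
$$

Lemma 5 gives $\bar X\lesssim TK\log^2S$, which proves the first claim. Lemma 6 gives the second. Rescaling restores $p_M$ and $\bar d$. ∎

## D Proof of Theorem 2

In the first two constructions we take all $K$ prices equal to $1$. Moving them to distinct values in $[1-1/(ST),1]$ changes the regret by at most $1$, which is absorbed for $T\ge T_0$.

**A testing bound.** We use the argument of Auer et al. [2002]. Consider a group of periods that offers $n\ge K$ decisions over all seasons. One price is *good* for this group, chosen uniformly and independently of other groups. The other prices are *ordinary*.

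Let $\varepsilon=\frac18\sqrt{K/n}$. In both constructions, the Kullback–Leibler divergence $\mathrm{KL}(\text{ordinary}\,\|\,\text{good})$ is $-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$. Compare with the model in which the group has no good price. The chain rule, Pinsker's inequality and Jensen's inequality show that the expected number of good choices is at most

$$
\frac nK+n\sqrt{\frac{2\varepsilon^2n}{K}}\le\frac{3n}4.\tag{9}
$$

**Part (a).** Let $n_0=T/2$, and let each period be its own group, so that $n=S$. Demand takes the values $0,\frac12,1$ with probabilities $\frac v2,1-v,\frac v2$. We set $v=\frac12$ for ordinary prices and $v=\frac12-\varepsilon$ for the good price. All means equal $\frac12$.

Let $R_t$ be a sum of $T-t$ independent good demands. From inventory $x\ge0$ in period $t$, a demand $D$ followed by good prices earns $\mathbb E\min(x,D+R_t)$. Since $\min(x,\cdot)$ is increasing and concave, backward induction shows that the good price is always optimal.

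A season's regret is the expected sum of the gaps in (1) of the chosen actions. For $x\in\frac12\mathbb Z$ with $x\ge1$:

- an ordinary price has gap $\frac\varepsilon4\,\mathbb P(R_t=x-\frac12)$;
- shutting off has gap at least $\frac12\,\mathbb P(R_t\le x-1)$.

Let $t\le T/2$ and $T\ge T_0$. The local central limit theorem holds uniformly for $v\in[\frac38,\frac12]$. It gives $\mathbb P(R_t=y)\gtrsim T^{-1/2}$ for every $y\in\frac12\mathbb Z$ within $4\sqrt T$ of $(T-t)/2$. Hence there is an absolute constant $c_1>0$ such that the two gaps are at least $c_1\varepsilon/\sqrt T$ and $c_1$, respectively, whenever

$$
\big|x-(T-t+1)/2\big|\le\tfrac52\sqrt T.\tag{10}
$$

In a given season, let $W_t$ be the sum of $D_\tau-\frac12$ over the periods $\tau\le t$ without a shut-off. This is a martingale with variance at most $T/8$. So the event $B=\{\max_t|W_t|\le2\sqrt T\}$ has probability at least $31/32$. On $B$, the inventory at the start of period $t$ satisfies (10) as long as at most $\sqrt T$ shut-offs have occurred.

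Let $b$ count the periods $t\le T/2$ in which the good price is not chosen. On $B$, either (10) holds in all these periods, or at least $\sqrt T$ shut-offs each incur gap at least $c_1$. In both cases the gaps sum to at least $c_1\varepsilon b/\sqrt T$. Since $b\le T/2$, the season's regret is at least

$$
\frac{c_1\varepsilon}{\sqrt T}\Big(\mathbb Eb-\frac T{64}\Big).
$$

By (9), the values of $\mathbb Eb$ sum over seasons to at least $S\lfloor T/2\rfloor/4\ge ST/12$. Thus $\mathrm{BRegret}\gtrsim\varepsilon S\sqrt T=\frac18\sqrt{STK}$.

**Part (b).** Let $n_0=T$, so that inventory never binds. Form $m$ groups of $\lfloor T/m\rfloor$ periods, with no demand in the other periods. Ordinary and good demands are Bernoulli with means $\frac12$ and $\frac12+\varepsilon$. With $n=S\lfloor T/m\rfloor$, inequality (9) gives regret at least $m\varepsilon n/4\gtrsim\sqrt{STKm}$.

For the term $T$, we use a third construction with $n_0=\lfloor T/2\rfloor$. In the first $n_0$ periods, only the price $\frac12$ has demand, equal to $1$. Afterwards only the price $1$ can have demand, which is always $1$ or always $0$ with equal probability.

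In the first season, early observations reveal nothing about which case holds. Selling $y$ units early therefore gives expected regret at least $\frac y4+\frac{n_0-y}4=\frac{n_0}4$. This instance has two tables of means. Choosing whichever of the two instances gives the larger bound proves (b). ∎

## E Proof of Theorem 3

Let $n_0=T/2$ and let the prior be a point mass. Demand in period $t$ is Bernoulli, with means

$$
a_t=1-\frac t{4T},\qquad \frac12,\qquad b_t=\frac14-\frac t{8T}
$$

at prices $3$, $4$ and $5$, respectively.

In period $\tau$, the largest expected revenue for a given expected demand is a concave piecewise linear function. Its vertices are $(0,0)$, $(b_\tau,5b_\tau)$, $(\frac12,2)$ and $(a_\tau,3a_\tau)$. The slopes of its three segments are

$$
5,\qquad 5-\frac1{1-2b_\tau}\in\Big(3,\frac{11}3\Big],\qquad 3-\frac1{2a_\tau-1}\in[1,2).
$$

The second slope strictly increases with $\tau$, and the third strictly decreases.

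Every optimal solution of (2) fills these segments in decreasing order of slope, and mixes only adjacent vertices. The second segment of the current period $t$ is filled last among all first and second segments. These have total length $(T-t+1)/2$. The third segment of period $t$ is filled next. Both of these segments of period $t$ are shorter than $\frac12$. So price $4$ has positive probability in period $t$ only if

$$
\big|n-(T-t+1)/2\big|<\tfrac12.
$$

The inventory $n$ is always an integer, and $T$ is even. Hence TS-dynamic never offers price $4$ in an even period.

At most $n_0$ units are sold, and every price exceeds $\frac52$. A season's revenue is therefore at most

$$
\tfrac52n_0+\sum_t\big(p_{k_t}-\tfrac52\big)D_t.
$$

The conditional mean of a summand is $\frac34$ at price $4$, and at most $\frac58$ for every other action. So TS-dynamic earns in expectation at most

$$
\frac{5T}4+\frac T2\Big(\frac34+\frac58\Big)=2T-\frac T{16}.
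$$

Always offering price $4$ earns $4\,\mathbb E\min(Y,T/2)$, where $Y\sim\mathrm{Bin}(T,\frac12)$. This equals $2T-2\,\mathbb E|Y-T/2|$, which is at least $2T-\sqrt T$. The regret in each season is thus at least $T/16-\sqrt T$. ∎
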